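# EXACT RATES FOR POSITRON EMISSION TOMOGRAPHY UNDER SINGULAR BIASED SAMPLING

Claude

*Autonomous unpublished manuscript*

In the Johnstone–Silverman model of positron emission tomography, images of smoothness $p$ can be estimated with mean integrated square error of order $n^{-p/(p+2)}$. We study how this rate depends on the known design that governs which lines are recorded, for continuous images bounded above and away from zero. For $p\ge1$, no design gives a faster rate. This closes the logarithmic gap left open for a thin detector ring. For $p>1$, the full rate is attained by a design that records only lines tangent to countably many concentric circles. It is never attained on a set of lines of zero one-dimensional Hausdorff measure. For $p>1$ and every rotation invariant design with a doubling property, we find the exact minimax rate, and a necessary and sufficient condition for the bias to cost nothing. The known sufficient condition, integrability of the reciprocal weight, is far from necessary. Among rotation invariant designs it becomes necessary when smoothness, of order above one, is measured by polynomial degree instead.

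*Key words and phrases.* Aliasing, biased sampling, doubling measure, minimax, Radon transform, singular design, tomography.

## 1. Introduction

A positron emission tomography (PET) scanner reports, for each emission it detects, a line through the point of emission. Different lines have different chances of being reported, because of the geometry of the detectors and the absorption of photons. How uneven can these chances be before the image becomes harder to estimate? Can an uneven scanner ever do better than an even one?

Johnstone and Silverman (1990), referred to below as JS, found the minimax rate $n^{-p/(p+2)}$ for $n$ unbiased lines and their smoothness class of order $p$. They showed that a weight bounded above and away from zero leaves the rate unchanged. For singular weights, their Theorem 6.2 states a sufficient condition for the upper bound to persist, and two lower bounds under further conditions. In their motivating example, a detector ring whose thickness tends to zero, these bounds leave the risk between $(n\log n)^{-p/(p+2)}$ and $n^{-p/(p+2)}$.

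Our aim is to find the limits of this theory in both directions. We allow the design to be any probability measure on lines. We show that singular weights never improve the rate, and that they can be much more singular than was known without harming it. In particular, the smallest Hausdorff dimension of a set of lines that supports the full rate is one, although the space of all lines has dimension two.

Section 2 sets out the model. The main results, with their conditions and a table of examples, are in Section 3. In Section 4 we construct estimators, using the fact that each angular harmonic of the data is a rapid oscillation with a slowly varying amplitude. Section 5 gives the lower bounds. These rest on a family of images whose line averages are uniformly small on every line, including lines nearly tangent to the detector ring. Section 6 shows that the tolerance of singular designs is a property of the JS classes, and fails for classes defined by polynomial degree. Section 7 contains some concluding remarks.

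There is related work on several aspects of the problem. Rates for unbiased tomography are given by Korostelev and Tsybakov (1993) and Kerkyacharian et al. (2010). Johnstone and Silverman (1991) treat discretized data, and Hohmann and Holzmann (2016) treat weights on the direction of the line. Local polynomial fitting under degenerate designs is studied by Gaïffas (2005). Global rates for such designs are obtained by Antoniadis, Pensky and Sapatinas (2014) in regression, and by Pensky (2013) in one-dimensional inverse problems. Pathak, Wainwright and Xiao (2024) give a general variational formula for the risk over ellipsoids in random design regression, which has still to be evaluated for any particular design. We know of no published improvement of Theorem 6.2 of JS.

Several of our tools are borrowed. The use of doubling in polynomial inequalities follows Mastroianni and Totik (2000). Discrete orthogonality and aliasing are classical in tomography; see Marr (1974) and Natterer (1986). The testing argument is that of Assouad (1983).

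## 2. Mathematical model and technical preliminaries

### 2.1. *Lines and designs*

Let $\mu$ be the uniform probability measure on the closed unit disc in $\mathbb C$, and let $\|\cdot\|$ be the norm of $L^2(\mu)$. Label by $(\alpha,\theta)\in(0,\pi/2]\times[0,2\pi)$ the chord with endpoints $e^{i(\theta\pm\alpha)}$. Its distance from the origin is $s=\cos\alpha$. Write $Pf(\alpha,\theta)$ for the average of $f$ along this chord.

A *design* is a known probability measure $\Lambda$ on chords. If the image $f$ is a density with respect to $\mu$, we observe $n$ independent chords $(\alpha_i,\theta_i)$ with density
$$Pf/Z_f,\qquad Z_f=\int Pf\,d\Lambda,$$
with respect to $\Lambda$. The design is *radial* if $\Lambda=\nu(d\alpha)\,d\theta/2\pi$ for some probability measure $\nu$.

Unbiased sampling is the radial design with $\nu=\lambda$, where
$$\lambda(d\alpha)=(4/\pi)\sin^2\alpha\,d\alpha .$$
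The biased samples of JS are obtained by multiplying this design by a weight $a$ and normalizing. The thin ring has $a=(1-s^2)^{-1/2}$.

### 2.2. *The singular value decomposition and the smoothness class*

For $l\in\mathbb Z$ and $k\ge0$, put $m=|l|+2k$. In terms of the Zernike polynomials $R_m^{|l|}$, the functions
$$\varphi_{lk}(re^{i\omega})=(m+1)^{1/2}R_m^{|l|}(r)e^{il\omega}$$
form an orthonormal basis of $L^2(\mu)$. They satisfy $|\varphi_{lk}|\le(m+1)^{1/2}$ and
$$P\varphi_{lk}=(m+1)^{-1/2}\,\frac{\sin(m+1)\alpha}{\sin\alpha}\,e^{il\theta};\tag{2.1}$$
see JS, Section 2.3 and Appendix.

Fix $C>0$ and $0<\kappa<1$. Let $\mathcal F$ consist of the continuous real functions $f=\sum f_{lk}\varphi_{lk}$ on the closed disc for which
$$f_{00}=1,\qquad \sum\{(|l|+k+1)(k+1)\}^p|f_{lk}|^2\le1+C^2,\qquad |f-1|\le\kappa.\tag{2.2}$$
The first two conditions define the ellipsoid of JS. Continuity ensures that $Pf$ is defined on every chord.

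JS deduce a bound on $|f-1|$ from their Proposition 2.3, but it has to be imposed separately. The supremum of $|f-1|$ over the ellipsoid is
$$C\Big[\sum_{(l,k)\ne(0,0)}(m+1)\{(|l|+k+1)(k+1)\}^{-p}\Big]^{1/2},$$
which is finite only for $p>2$. For $p>2$ and small $C$, the class $\mathcal F$ is the whole ellipsoid.

The minimax risk, over all estimators, is
$$r_\Lambda(n)=\inf_{\hat f}\sup_{f\in\mathcal F}E_f\|\hat f-f\|^2 .$$
We write $x\lesssim y$ if $x$ is at most a constant times $y$, and $x\approx y$ if also $y\lesssim x$. Constants may depend on the class and, except in Sections 5.1 and 5.2, on the design.

### 2.3. *Doubling measures*

Call $\nu$ *doubling* if there is a constant $A$ such that
$$\nu(x-2\rho,x+2\rho)\le A\,\nu(x-\rho,x+\rho)\qquad\text{for all }x\in(0,\pi/2],\ \rho>0 .$$
This allows zeros of any finite order and integrable power singularities. It also allows some measures with no absolutely continuous part.

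Let $\mathcal I_u$ be the partition of $(0,\pi/2]$ into $2^u$ equal intervals, and define
$$S_u=\sum_{I\in\mathcal I_u}\frac{\lambda(I)}{\nu(I)},\qquad W_t=\sum_{u=0}^t4^{-u}S_u.\tag{2.3}$$

Fix an integer $d\ge p+\frac12$. For $\xi>0$, let $\mathcal V_\xi$ be the span of the $2d$ functions $\alpha^je^{\pm i\xi\alpha}$, $0\le j<d$. The next two propositions are proved in the Appendix. In both, the constants do not depend on $\xi$.

**PROPOSITION 2.1.** *If $\nu$ is doubling, then for every interval $I\subset(0,\pi/2]$ and every $v\in\mathcal V_\xi$,*
$$\nu(I)\sup_I|v|^2\lesssim\int_I|v|^2\,d\nu .$$

**PROPOSITION 2.2.** *Let $\frac12<\sigma\le d$, $K=2^u$ and $G(\alpha)=\sum_{k\ge0}g_k\sin(\xi+2k)\alpha$. Then*
$$\sum_{I\in\mathcal I_u}|I|\inf_{v\in\mathcal V_\xi}\sup_I|G-v|^2\lesssim\sum_k(k/K)^{2\sigma}|g_k|^2 .$$

## 3. Main conclusions of the paper

### 3.1. *Arbitrary designs*

Our first result makes no assumption on the design. Let $M$ be the distribution on the circle of a randomly chosen endpoint $\theta\pm\alpha$ of a chord drawn from $\Lambda$. Let $M'$ be the density of its absolutely continuous part.

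**THEOREM 3.1.** *Let $p\ge1$.*

(a) *There is $c=c(p,C,\kappa)>0$ such that $r_\Lambda(n)\ge cn^{-p/(p+2)}$ for every $n$ and every design $\Lambda$.*

(b) *If $M'$ vanishes on a set of positive Lebesgue measure, then $n^{p/(p+2)}r_\Lambda(n)\to\infty$. This holds in particular if $\Lambda$ is carried by a set of zero one-dimensional Hausdorff measure in the coordinates $(\alpha,\theta)$.*

Since $c$ is free of $\Lambda$, nothing is gained in rate even by tuning the design to the sample size.

For a radial design, let $\nu'$ be the density of the absolutely continuous part of $\nu$. The sufficient condition in Theorem 6.2(a) of JS is then $\int d\alpha/a<\infty$, or
$$\int_0^{\pi/2}\frac{\sin^2\alpha}{\nu'(\alpha)}\,d\alpha<\infty.\tag{3.1}$$
We verify in Section 4.1 that (3.1) gives the upper bound $n^{-p/(p+2)}$. The thin ring has $\nu'=\sin\alpha$, and so we have the following.

**COROLLARY 3.2.** *For the thin ring and $p\ge1$, $r_\Lambda(n)\approx n^{-p/(p+2)}$.*

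Condition (3.1) requires almost every line to be observable. The next result shows how much less is enough. For $N=1,2,4,\dots$, let $\nu_N$ be uniform on the $N$ points $(j-\frac12)\pi/(2N)$, $1\le j\le N$. Put
$$\nu=\sum_N\pi_N\nu_N,\qquad \pi_N=(1-2^{-1/2})N^{-1/2}.\tag{3.2}$$

**THEOREM 3.3.** *For $p>1$, the radial design given by (3.2) has $r_\Lambda(n)\approx n^{-p/(p+2)}$.*

This one design works for every $p>1$ and every $n$. It records only lines tangent to countably many circles, and these lines form a set of Hausdorff dimension one. By Theorem 3.1(b), no set of smaller dimension will do.

### 3.2. *Radial doubling designs*

Within this family we can give the rate for every design, whether or not there is a loss.

**THEOREM 3.4.** *Let $p>1$, and let $\Lambda$ be radial with $\nu$ doubling. Then*
$$r_\Lambda(n)\approx\min_{t\ge0}\big\{4^{-pt}+n^{-1}16^tW_t\big\}.\tag{3.3}$$
*In particular, $r_\Lambda(n)\approx n^{-p/(p+2)}$ if and only if*
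$$\sum_{u\ge0}\sum_{I\in\mathcal I_u}|I|^2\,\frac{\lambda(I)}{\nu(I)}<\infty.\tag{3.4}$$
*If the sum diverges, then $n^{p/(p+2)}r_\Lambda(n)\to\infty$.*

Table 1 evaluates (3.3) for weights with a zero or a pole. If $a$ behaves like the $\zeta$th power of the distance in $\alpha$ from a single point, then $S_u$ has order $2^u$, $(u+1)2^u$ or $2^{\zeta u}$ according as $\zeta<1$, $\zeta=1$ or $\zeta>1$. The two columns have $\zeta=2\gamma$ and $\zeta=\gamma$.

**TABLE 1.** *Minimax rates for power weights, $p>1$.*

| | $a=(1-s^2)^\gamma$, $\gamma>-\frac32$ | $a=\lvert s-s_0\rvert^\gamma$, $0\le s_0<1$, $\gamma>-1$ |
|---|---|---|
| Condition (3.1) holds | $\gamma<\frac12$ | $\gamma<1$ |
| Rate $n^{-p/(p+2)}$ | $\gamma<1$ | $\gamma<2$ |
| Rate $(\log n/n)^{p/(p+2)}$ | $\gamma=1$ | $\gamma=2$ |
| Rate for larger $\gamma$ | $n^{-p/(p+1+\gamma)}$ | $n^{-2p/(2p+2+\gamma)}$ |

The critical order of a zero is twice the one suggested by (3.1). The reason is visible in $W_t$. Under unbiased sampling, the coefficients that need resolution $2^{-u}$ in $\alpha$ contribute only a fraction of order $2^{-u}$ of the variance. They can therefore be given much less data before they affect the total.

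## 4. Upper bounds

Throughout this section the design is radial.

### 4.1. *Reduction to angular harmonics*

Put $g_{lk}=(m+1)^{-1/2}f_{lk}/Z_f$ and
$$G_l(\alpha)=\sum_{k\ge0}g_{lk}\sin(|l|+2k+1)\alpha .$$
For each $l$ the series converges uniformly, by (2.2). By (2.1), $G_l/\sin\alpha$ is the $l$th Fourier coefficient of $Pf/Z_f$ in $\theta$. This holds for every $\alpha$, since both are continuous. The density $Pf/Z_f$ is bounded. Hence, for $v\in L^2(\nu)$, the statistic
$$T_l(v)=n^{-1}\sum_{i=1}^nv(\alpha_i)\sin\alpha_i\,e^{-il\theta_i}$$
satisfies
$$ET_l(v)=\int vG_l\,d\nu,\qquad \operatorname{var}T_l(v)\lesssim n^{-1}\int|v|^2\sin^2\alpha\,d\nu.\tag{4.1}$$
For fixed $l$, the sines appearing in $G_l$ are orthogonal in $L^2((0,\pi/2),d\alpha)$, each with squared norm $\pi/4$.

Fix $t\ge0$ and put $\eta=4^t$. Divide the integers $|l|<\eta$ into the groups
$$L_u=\{l:\ 2^{-u-1}\eta\le|l|<2^{-u}\eta\}\quad(0\le u<t),\qquad L_t=\{l:\ |l|<2^t\}.$$
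For $l\in L_u$, set $K_l=2^u$. Set $\sigma_l=p/2$ if $u<t$, and $\sigma_l=p+\frac12$ if $u=t$. Note that $|L_u|\le2\eta/2^u$, and that $\sigma_l>\frac12$ when $p>1$. Define
$$B_l=\sum_k(k/K_l)^{2\sigma_l}|g_{lk}|^2 .$$

**LEMMA 4.1.** *Suppose that there are estimators $\hat g_{lk}$ and numbers $V_l$ such that, uniformly in $f\in\mathcal F$, $t$ and $|l|<\eta$,*
$$\sum_{k<K_l}E|\hat g_{lk}-g_{lk}|^2\lesssim B_l+V_l/n .$$
*Then*
$$r_\Lambda(n)\lesssim\eta^{-p}+n^{-1}\sum_{|l|<\eta}(\eta/K_l)V_l.\tag{4.2}$$

PROOF. Estimate $f/Z_f$ by
$$\tilde f=\operatorname{Re}\sum_{|l|<\eta}\sum_{k<K_l}(m+1)^{1/2}\hat g_{lk}\varphi_{lk}.$$
Every omitted index has $(|l|+k+1)(k+1)\ge\eta/2$, so the omitted terms contribute $O(\eta^{-p})$ to the squared error. Every included index has $m+1\le3\eta/K_l$.

It remains to bound $\sum_l(\eta/K_l)B_l$. Write $K=K_l$. If $u<t$, then
$$(\eta/K)(k/K)^p=\eta^{-p}(\eta/K)^{p+1}k^p\le\eta^{-p}(2|l|)^{p+1}k^p .$$
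If $u=t$, then $(\eta/K)(k/K)^{2p+1}=\eta^{-p}k^{2p+1}$. Both expressions are at most a constant times
$$\eta^{-p}(m+1)\{(|l|+k+1)(k+1)\}^p,$$
so (2.2) gives $\sum_l(\eta/K_l)B_l\lesssim\eta^{-p}$. Thus $E\|\tilde f-f/Z_f\|^2$ is bounded as in (4.2).

Finally, $Z_f$ lies in $[1-\kappa,1+\kappa]$. Let $1/\hat Z$ be the point of $[(1+\kappa)^{-1},(1-\kappa)^{-1}]$ nearest to $\int\tilde f\,d\mu$. Then $|\hat Z-Z_f|\lesssim\|\tilde f-f/Z_f\|$, and so $\|\hat Z\tilde f-f\|\lesssim\|\tilde f-f/Z_f\|$. □

Suppose that (3.1) holds. Take $\hat g_{lk}=T_l(v)$, with $v=(4/\pi)\sin\{(m+1)\alpha\}/\nu'(\alpha)$, set to zero on a null set carrying the singular part of $\nu$. By (4.1), this estimator is unbiased and has variance $O(1/n)$. Lemma 4.1 applies with $V_l=K_l$, and gives $r_\Lambda(n)\lesssim\eta^{-p}+\eta^2/n$. The choice $\eta\approx n^{1/(p+2)}$ proves the upper bound in Corollary 3.2.

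### 4.2. *Doubling designs*

Let $l\in L_u$, $\xi=|l|+1$ and $I\in\mathcal I_u$. Let $\Pi_I$ be the orthogonal projection of $L^2(I,\nu)$ onto $\mathcal V_\xi$, and let $v_1,\dots,v_{2d}$ be an orthonormal basis of its range. On $I$, estimate $G_l$ by
$$\hat G_l=\sum_jT_l(1_I\bar v_j)\,v_j .$$
By (4.1), $E\hat G_l=\Pi_IG_l$ on $I$.

Proposition 2.1 shows that $\sup_I|\Pi_Iw|\lesssim\sup_I|w|$ for every bounded $w$. Since $\Pi_I$ fixes $\mathcal V_\xi$,
$$\sup_I|\Pi_IG_l-G_l|\lesssim\inf_{v\in\mathcal V_\xi}\sup_I|G_l-v| .$$
Proposition 2.2 now gives
$$\int_0^{\pi/2}|E\hat G_l-G_l|^2\,d\alpha\lesssim B_l .$$

For the variance, apply Proposition 2.1 to $\hat G_l-E\hat G_l$ and use (4.1):
$$E\int_I|\hat G_l-E\hat G_l|^2\,d\alpha\lesssim\frac{|I|}{\nu(I)}\sum_j\operatorname{var}T_l(1_I\bar v_j)\lesssim\frac{|I|\sup_I\sin^2\alpha}{n\,\nu(I)}\lesssim\frac{\lambda(I)}{n\,\nu(I)} .$$

Let $\hat g_{lk}$ be the sine coefficients of $\hat G_l$. By Bessel's inequality, Lemma 4.1 applies with $V_l=S_u$. Since $|L_u|\le2\eta/2^u$, we obtain
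$$r_\Lambda(n)\lesssim\eta^{-p}+\eta^2W_t/n .$$
This is the upper bound in (3.3).

### 4.3. *The atomic design*

On a finite grid, some harmonics are confounded with others. We therefore choose a separate grid for each $l$, and show that fine grids are seldom needed.

For an integer $j$, the integral $\int\cos(2j\alpha)\,d\nu_N$ is $\pm1$ if $2N$ divides $j$, and is zero otherwise. Writing $\xi=|l|+1$, we have
$$2\int\sin(\xi+2k)\alpha\,\sin(\xi+2k')\alpha\,d\nu_N=\int\{\cos2(k-k')\alpha-\cos2(\xi+k+k')\alpha\}\,d\nu_N.\tag{4.3}$$

Let $K=K_l$. Define $N_l$ to be the least power of two $N\ge K$ for which none of $|l|+1,\dots,|l|+2K$ is divisible by $2N$. The value $N=K$ never qualifies, so $N_l\ge2K$.

Put $N=N_l$. For $k<K$, take $\hat g_{lk}=T_l(v)$, where $v=2\pi_N^{-1}\sin(\xi+2k)\alpha$ on the support of $\nu_N$ and $v=0$ elsewhere. The supports of the different grids are disjoint. Hence (4.1) gives
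$$\operatorname{var}\hat g_{lk}\lesssim N_l^{1/2}/n .$$

By the choice of $N_l$, the expression (4.3) equals $\delta_{kk'}$ when $k,k'<K$. The bias of $\hat g_{lk}$ is therefore a signed sum of the $g_{lk'}$ over
$$k'\ge K,\qquad k'\equiv k\ \text{ or }\ k'\equiv-\xi-k\pmod{2N}.$$
Over these two progressions,
$$\sum(k'/K)^{-2\sigma_l}\le2\sum_{j\ge0}(1+2j)^{-2\sigma_l}<\infty .$$
Each $k'$ occurs at most twice as $k$ ranges over $0,\dots,K-1$. By the Cauchy–Schwarz inequality, the squared biases sum to $O(B_l)$. Lemma 4.1 thus applies with $V_l=K_lN_l^{1/2}$.

Now fix $u$, put $K=2^u$, and let $N\ge K$ be a power of two. If $l\in L_u$ and $N_l>N$, then $(|l|,|l|+2K]$ contains a positive multiple of $2N$, and this multiple is at most $3\eta/K$. There are at most $3\eta/(2KN)$ such multiples, and each accounts for at most $4K$ values of $l$. Therefore
$$\#\{l\in L_u:N_l>N\}\le6\eta/N,$$
and, summing over powers of two,
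$$\sum_{l\in L_u}N_l^{1/2}\le\sum_{N\ge K}(2N)^{1/2}\,\frac{6\eta}N\lesssim\eta K^{-1/2}.$$
Substitution in (4.2) gives
$$r_\Lambda(n)\lesssim\eta^{-p}+n^{-1}\eta^2\sum_u2^{-u/2}.$$
Taking $\eta\approx n^{1/(p+2)}$ proves the upper bound in Theorem 3.3. The lower bound is part of Theorem 3.1.

## 5. Lower bounds

### 5.1. *A testing lemma and a family of images*

We need a form of Assouad's lemma in which some vertices of the cube may lie outside the class.

**LEMMA 5.1.** *Let $f_\epsilon$, $\epsilon\in\{-1,1\}^J$, be functions of which at least three quarters belong to $\mathcal F$. Suppose that, for some weights $w_j\ge0$ and all $\epsilon,\epsilon'$,*
$$\|f_\epsilon-f_{\epsilon'}\|^2\ge\sum_jw_j1(\epsilon_j\ne\epsilon'_j).$$
*Call $j$ hidden if $n\int|P(f_\epsilon-f_{\epsilon'})|^2d\Lambda\le1$ whenever $\epsilon$ and $\epsilon'$ differ only at $j$. Then*
$$r_\Lambda(n)\ge c(\kappa)\sum_{j\ \mathrm{hidden}}w_j .$$

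PROOF. For $f,f'\in\mathcal F$, the quantities $Pf$, $Pf'$, $Z_f$ and $Z_{f'}$ lie in $[1-\kappa,1+\kappa]$, and $|Z_f-Z_{f'}|^2\le\int|P(f-f')|^2d\Lambda$. The chi-squared divergence between the laws of one observation is therefore $O(\int|P(f-f')|^2d\Lambda)$. So is the Kullback–Leibler divergence.

Given $\hat f$, let $f_{\hat\epsilon}$ be a nearest member of the family. Then
$$\|\hat f-f_\epsilon\|^2\ge\tfrac14\sum_jw_j1(\hat\epsilon_j\ne\epsilon_j).$$
At least half of the edges of the cube in direction $j$ have both ends in $\mathcal F$. On such an edge, the two error probabilities of $\hat\epsilon_j$ sum to at least $\frac12e^{-\mathrm{KL}}$, where KL is the divergence between the two samples [Tsybakov (2009), Lemma 2.6]. If $j$ is hidden, this is bounded below in terms of $\kappa$. Averaging over the vertices in $\mathcal F$ completes the proof. □

The singular functions themselves are poor perturbations, because (2.1) is large near $\alpha=0$. A design concentrated there can detect them easily. For $l\ge1$ we use instead
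$$\chi_{lk}=(l+2k+3)^{1/2}\varphi_{l,k+1}-(l+2k+1)^{1/2}\varphi_{lk}.$$
By (2.1),
$$P\chi_{lk}=2\cos\{(l+2k+2)\alpha\}\,e^{il\theta}.\tag{5.1}$$
The denominator $\sin\alpha$ has cancelled, so $|P\chi_{lk}|\le2$ on every chord, whereas $\|\chi_{lk}\|^2=2(l+2k+2)$. Note also that $\|\operatorname{Re}h\|^2=\frac12\|h\|^2$ whenever $h$ contains only positive harmonics $l$.

### 5.2. *Proof of Theorem 3.1*

Let $N\ge1$, and put $\omega_j=\omega_0+2\pi j/N$ for $1\le j\le N$, with $\omega_0$ arbitrary. Define the Fejér kernels
$$e_j(\omega)=\Big|N^{-1}\sum_{k=0}^{N-1}e^{ik(\omega-\omega_j)}\Big|^2 .$$
They satisfy $\sum_je_j=1$ and $e_j(\omega_{j'})=\delta_{jj'}$. For signs $\epsilon_j$ and $\tau>0$, define a polynomial $q(z)=\sum_{N<l<3N}q_lz^l$ by
$$q(e^{i\omega})=\tau e^{2iN\omega}\sum_j\epsilon_je_j(\omega).$$
Then $|q|\le\tau$ on the disc. Put
$$h=\sum_lq_l\chi_{l0},\qquad f_\epsilon=1+\operatorname{Re}h .$$

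We first check that these images lie in $\mathcal F$. The sum in (2.2) exceeds one by $O(N^{p+1}\tau^2)$. Since $R_l^l=r^l$ and $R_{l+2}^l=(l+2)r^{l+2}-(l+1)r^l$,
$$\chi_{l0}(z)=z^l\{2-(l+2)(l+3)(1-|z|^2)\}.$$
Consequently
$$h=2q-(1-|z|^2)\,z^{-1}(z^3q)'' .$$
By Bernstein's inequality and the maximum principle, $|z^{-1}(z^3q)''|\le36N^2\tau|z|^N$. Also $(1-r^2)r^N\le2/N$ on $[0,1]$. Hence $|h|\le74N\tau$. Take $\tau^2=\delta N^{-p-1}$, with $\delta=\delta(p,C,\kappa)$ small. Because $p\ge1$, every $f_\epsilon$ is then in $\mathcal F$.

Next we bound the distances. Let $q$ and $\tilde q$ correspond to $\epsilon$ and $\epsilon'$. The average of $|q-\tilde q|^2$ over the circle equals its average over any $2N$ equally spaced points. Choosing these to include the $\omega_j$ gives
$$\|f_\epsilon-f_{\epsilon'}\|^2\ge N\sum_l|q_l-\tilde q_l|^2\ge2\tau^2\,\#\{j:\epsilon_j\ne\epsilon'_j\}.$$
We may therefore take $w_j=2\tau^2$.

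Finally, (5.1) shows that the data depend on $q$ only through its values at the ends of the chord:
$$Ph=e^{2i\alpha}q(e^{i(\theta+\alpha)})+e^{-2i\alpha}q(e^{i(\theta-\alpha)}).$$
If $\epsilon$ and $\epsilon'$ differ only at $j$, it follows that
$$\int|P(f_\epsilon-f_{\epsilon'})|^2d\Lambda\le16\tau^2\int e_j\,dM.\tag{5.2}$$

The integrals $\int e_j\,dM$ sum to one, so at least half of them are at most $2/N$. With $N=\lceil(32\delta n)^{1/(p+2)}\rceil$, the corresponding indices are hidden. Lemma 5.1 gives
$$r_\Lambda(n)\gtrsim N\tau^2=\delta N^{-p},$$
which proves (a).

For (b), suppose that $M'$ vanishes on a fraction $2\varrho>0$ of the circle. The number $N\int e_j\,dM$ is the Fejér mean of $M$ at $\omega_j$. The Fejér means of a finite measure converge almost everywhere to $2\pi M'$ [Zygmund (1959), Chapter III, Section 8]. Given $\zeta>0$, they are therefore at most $\zeta$ on a fraction $\varrho$ of the circle, for all large $N$. By averaging over $\omega_0$, we can place at least $\varrho N$ of the $\omega_j$ in that set.

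By (5.2), these indices are hidden when $N=\lceil(16\delta\zeta n)^{1/(p+2)}\rceil$. Thus $r_\Lambda(n)\gtrsim\varrho(\zeta n)^{-p/(p+2)}$ for large $n$, with a constant free of $\zeta$. Now let $\zeta\to0$.

The last assertion of (b) holds because the endpoint maps are Lipschitz. They carry sets of zero one-dimensional Hausdorff measure to Lebesgue null sets. □

### 5.3. *Radial designs*

The next bound does not require doubling. Fix an integer $b\ge4$. Number the intervals of $\mathcal I_u$ from left to right, and put
$$\nu^*(I_i)=\sum_j(1+|i-j|)^{-2b}\nu(I_j).$$
Define $S_u^*$ and $W_t^*$ by (2.3), with $\nu^*$ in place of $\nu$.

**PROPOSITION 5.2.** *For $p>1$, every radial design and all large $n$,*
$$r_\Lambda(n)\gtrsim\min_{t\ge0}\{4^{-pt}+n^{-1}16^tW_t^*\}.$$

PROOF. Let $t$ be the least integer with $16^tW_t^*/n\ge4^{-pt}$, and put $\eta=4^t$. Then $t\to\infty$ with $n$. Evaluation at $t-1$ shows that the minimum is $O(\eta^{-p})$. It is therefore enough to prove that $r_\Lambda(n)\gtrsim\eta^{-p}$.

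*Localized amplitudes.* Let $0\le u\le t$ and $K=2^u$. For $I\in\mathcal I_u$ with midpoint $x_I$, define
$$e_I(\alpha)=\Big\{(2K)^{-1}\sum_{k=0}^{2K-1}e^{2ik(\alpha-x_I)}\Big\}^b .$$
Then $e_I(x_{I'})=\delta_{II'}$ and
$$|e_I(\alpha)|\le\min\{1,|2K\sin(\alpha-x_I)|^{-b}\}.$$
For $\alpha\in(0,\pi/2]$ we have $|\sin(\alpha+x_I)|\ge|\sin(\alpha-x_I)|$. Hence
$$|e_{I_i}(\pm\alpha)|\lesssim(1+|i-j|)^{-b}\qquad(\alpha\in I_j).$$
Also $\lambda(I_j)\approx j^2K^{-3}$ and $j\le i(1+|i-j|)$. It follows that
$$\sum_I|e_I|\lesssim1,\qquad\int_{-\pi/2}^{\pi/2}|e_I|\sin^2\alpha\,d\alpha\lesssim\lambda(I),\qquad\int|e_I(\pm\alpha)|^2\,d\nu\lesssim\nu^*(I).\tag{5.3}$$

*The associated images.* At level $u$ we use the harmonics $\eta/K\le l<2\eta/K$. These ranges are disjoint for different $u$, and $l\ge K$. For a linear combination $q=\sum_{k\ge0}q_ke^{2ik\alpha}$ of the $e_I$, put $h_l[q]=\sum_kq_k\chi_{lk}$. By (5.1),
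$$|Ph_l[q]|\le|q(\alpha)|+|q(-\alpha)|.\tag{5.4}$$

The coefficient of $\varphi_{lk}$ in $h_l[q]$ is $(m+1)^{1/2}(q_{k-1}-q_k)$, where $q_{-1}=0$. It vanishes unless $k<2bK$, and in that range
$$m+1\approx l,\qquad (l+k+1)(k+1)\lesssim\eta .$$
The differences $q_{k-1}-q_k$ are the Fourier coefficients of $(e^{2i\alpha}-1)q$. Therefore
$$\|h_l[q]\|^2\approx l\int_{-\pi/2}^{\pi/2}|q|^2\sin^2\alpha\,d\alpha\approx l\sum_{I\in\mathcal I_u}\lambda(I)|q(x_I)|^2.\tag{5.5}$$
To obtain the upper bound in the second comparison, use
$$|q|^2\le\Big(\sum_I|e_I|\Big)\sum_I|q(x_I)|^2|e_I|$$
and (5.3). For the lower bound, the integral is computed exactly by a rule with $2bK$ equally spaced points modulo $\pi$. These can be chosen to include the $x_I$, and $\lambda(I)\approx K^{-1}\sin^2x_I$.

Since $|\varphi_{lk}|^2\le m+1$, the Cauchy–Schwarz inequality also gives
$$\sup|h_l[q]|^2\lesssim lK\|h_l[q]\|^2\lesssim\eta\|h_l[q]\|^2.\tag{5.6}$$

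*The cube.* For a small constant $\delta_0$, define $\delta$ by
$$\delta\eta^2W_t^*/n=\delta_0\eta^{-p}.$$
The choice of $t$ ensures that $\delta\le\delta_0$. Put $\tau_I^2=\delta/\{n\nu^*(I)\}$ and
$$f_\epsilon=1+\operatorname{Re}\sum_{u=0}^t\ \sum_{\eta/2^u\le l<2\eta/2^u}\ \sum_{I\in\mathcal I_u}\epsilon_{lI}\,\tau_I\,h_l[e_I].$$
Different harmonics are orthogonal. By (5.5), the distance condition of Lemma 5.1 holds with $w_{lI}\approx l\lambda(I)\tau_I^2$, and
$$\sum_{l,I}w_{lI}\approx\frac\delta n\sum_{u=0}^t(\eta/2^u)^2S_u^*=\delta_0\eta^{-p}.\tag{5.7}$$

By (5.3) and (5.4), changing one sign gives
$$n\int|P(f_\epsilon-f_{\epsilon'})|^2d\Lambda\lesssim n\tau_I^2\nu^*(I)\le\delta_0 .$$
So every coordinate is hidden when $\delta_0$ is small. By (5.5) and (5.7), the sum in (2.2) exceeds one by $O(\delta_0)$. Thus the ellipsoid condition also holds when $\delta_0$ is small.

It remains to check the uniform bound. By (5.5)–(5.7), at every point $z$,
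$$\sum_{l,I}\tau_I^2|h_l[e_I](z)|^2\lesssim\eta^{1-p}.$$
In the coordinates $z=e^{i\omega}\cos\rho$, the function $f_\epsilon-1$ is a trigonometric polynomial of degree $O(\eta)$ in each variable. By Bernstein's inequality, its supremum is at most twice its maximum modulus on a fixed grid of $O(\eta^2)$ points. Hoeffding's inequality now shows that the fraction of sign vectors with $\sup|f_\epsilon-1|>\kappa$ is
$$O\{\eta^2\exp(-c\eta^{p-1})\}$$
for some $c>0$. This tends to zero because $p>1$. Lemma 5.1 and (5.7) complete the proof. □

COMPLETION OF PROOF OF THEOREM 3.4. For a doubling measure, $\nu(I_j)/\nu(I_i)$ is bounded by a constant times a fixed power of $1+|i-j|$. For large enough $b$ we therefore have $\nu^*(I)\approx\nu(I)$. Proposition 5.2 and Section 4.2 give (3.3) for large $n$, and Theorem 3.1(a) covers the finitely many remaining values.

Condition (3.4) says that $W_t$ is bounded, and in that case (3.3) has order $n^{-p/(p+2)}$. Otherwise $W_t\to\infty$. We have
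$$4^{-pt}+16^tW_t/n\ge(W_t/n)^{p/(p+2)},$$
and the minimizing $t$ tends to infinity with $n$. Hence $n^{p/(p+2)}r_\Lambda(n)\to\infty$. □

## 6. Alternative smoothness classes

Smoothness can also be measured by the degree $m$ alone. Let $\mathcal G$ be defined like $\mathcal F$, but with the weight $(m+1)^{2\beta}$ in (2.2), and let $r'_\Lambda(n)$ be its minimax risk. For this class, the condition of JS is exactly the right one, with no doubling assumption.

**THEOREM 6.1.** *Let $\beta>1$, and let $\Lambda$ be any radial design. If (3.1) holds, then $r'_\Lambda(n)\approx n^{-2\beta/(2\beta+3)}$. If it fails, then $n^{2\beta/(2\beta+3)}r'_\Lambda(n)\to\infty$.*

PROOF. Under (3.1), use the unbiased estimators of Section 4.1 for all $m\le N$, and normalize as in Lemma 4.1. The risk is $O(N^{-2\beta}+N^3/n)$, which gives the upper bound.

For the lower bound, repeat the proof of Proposition 5.2 with $p=\beta$ and $b=4$, keeping only the level $u=t$. This replaces $W_t^*$ by $4^{-t}S_t^*$. All degrees used are $O(2^t)$, so the new ellipsoid weight is $O(\eta^\beta)$, as that proof requires. Lemma 5.1 is unchanged. With $D_t=2^{-t}S_t^*$, we obtain for large $n$
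$$r'_\Lambda(n)\gtrsim\min_t\{4^{-\beta t}+8^tD_t/n\}\ge(D_{t_n}/n)^{2\beta/(2\beta+3)},$$
where the minimizer $t_n$ tends to infinity.

Let $I_t(\alpha)$ be the member of $\mathcal I_t$ containing $\alpha$. Then
$$D_t=\int\{2^t\nu^*(I_t(\alpha))\}^{-1}\lambda(d\alpha).$$
Moreover,
$$2^t\nu^*(I_t(\alpha))\lesssim\int2^t(1+2^t|x-\alpha|)^{-8}\,\nu(dx).$$
By the Lebesgue differentiation theorem, the right side converges almost everywhere to a constant multiple of $\nu'(\alpha)$. Fatou's lemma gives
$$\liminf_tD_t\gtrsim\int_0^{\pi/2}\frac{\sin^2\alpha}{\nu'(\alpha)}\,d\alpha .$$
This integral is always positive, and it is infinite when (3.1) fails. □

In particular, the design (3.2) loses the rate over $\mathcal G$, although it keeps the rate over $\mathcal F$.

## 7. Some concluding remarks

The results for radial designs persist if the design is multiplied by a known function of $(\alpha,\theta)$ that is bounded above and away from zero. In the upper bounds, divide each summand of $T_l$ by that function and widen the interval used for $Z_f$. In the lower bounds, only the constants change. Bounded attenuation with no rotational symmetry is therefore covered.

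Our estimators use knowledge of the design and of the smoothness. Theorems 3.3 and 3.4 are proved only for $p>1$. That restriction enters both the control of aliasing and the uniform bound in Proposition 5.2.

For designs far from radial, we have the universal lower bound but no exact formula. The angular harmonics no longer separate in that case. It would be interesting to know whether a sum over dyadic rectangles of endpoint pairs can take the place of (3.4).

## APPENDIX

PROOF OF PROPOSITION 2.1. By taking real and imaginary parts, we may assume that $v$ is real. Rescale $I$ to $[0,1]$, which changes the value of $\xi$. By doubling, any subinterval of fixed length carries at least a fixed fraction of $\nu(I)$.

Suppose first that $\xi\le16\pi d^2$. The function $v$ solves
$$(\partial^2+\xi^2)^dv=0 .$$
The pairs consisting of $\xi\in[0,16\pi d^2]$ and initial data of unit norm form a compact set. The corresponding solutions are nonzero and vary continuously in $C^1[0,1]$. Hence $\sup|v'|\lesssim\sup|v|$. It follows that $|v|\ge\frac12\sup|v|$ on a subinterval of fixed length, and the result holds.

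Now suppose that $\xi>16\pi d^2$. Write $v=\operatorname{Im}\{e^{i\xi x}q(x)\}$, with $q$ a complex polynomial of degree less than $d$. Normalize so that
$$\max_{[0,1]}|q|=|q(x_0)|=1,$$
which makes $\sup|v|\le1$. Markov's inequality gives $|q'|\le2d^2$. Thus $|q-q(x_0)|\le\frac14$ on a subinterval $J$ of length $1/(8d^2)$, and on $J$
$$|v(x)|\ge|\sin\{\xi x+\arg q(x_0)\}|-\tfrac14 .$$

Consider the intervals between consecutive zeros of this sine that lie in $J$. There is at least one, since $\xi|J|>2\pi$. On the middle two thirds of each, $|v|\ge\frac14$. These middle portions are disjoint, and their concentric eightfold enlargements cover $J$. By doubling, they carry at least a fixed fraction of $\nu(J)$, and hence of $\nu(I)$. □

PROOF OF PROPOSITION 2.2. Put $Q(\alpha)=\sum_kg_ke^{2ik\alpha}$, so that
$$2iG(\alpha)=e^{i\xi\alpha}Q(\alpha)-e^{-i\xi\alpha}Q(-\alpha).$$
It is enough to approximate $Q(\alpha)$ and $Q(-\alpha)$ on each $I$ by polynomials of degree less than $d$. The two cases are alike, and we treat the first.

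Let $Q_0$ contain the terms with $k\le K$. For $j\ge1$, let $Q_j$ contain those with $2^{j-1}K<k\le2^jK$, and let $E_j^2$ be the sum of their $|g_k|^2$.

If $q_I$ is a Taylor polynomial of $Q_0$ on $I$ of degree $d-1$, then
$$\sup_I|Q_0-q_I|^2\le|I|^{2d-1}\int_I|Q_0^{(d)}|^2 .$$
Since $\sigma\le d$,
$$\sum_I|I|\sup_I|Q_0-q_I|^2\lesssim\sum_{k\le K}(k/K)^{2d}|g_k|^2\le\sum_{k\le K}(k/K)^{2\sigma}|g_k|^2 .$$

For $j\ge1$, use
$$|I|\sup_I|Q_j|^2\le\int_I|Q_j|^2+2|I|\int_I|Q_jQ_j'| .$$
By the Cauchy–Schwarz inequality and Parseval's identity, the sum over $I$ is $O(2^jE_j^2)$. Minkowski's inequality then gives
$$\Big(\sum_I|I|\sup_I|Q-Q_0|^2\Big)^{1/2}\lesssim\sum_{j\ge1}2^{j/2}E_j\lesssim\Big(\sum_{j\ge1}4^{j\sigma}E_j^2\Big)^{1/2},$$
where the last step uses $\sigma>\frac12$. The final sum is of order $\sum_{k>K}(k/K)^{2\sigma}|g_k|^2$. □
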